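# Parametric LTL Meets Hidden Costs: From Monomial Trade-offs to Irrational and Undecidable Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric LTL with multiple cost functions can bound both what a controller guarantees and what she assumes about her environment. We study how these bounds trade off in games with imperfect information. The answer depends on whether the controller sees the costs.

If she observes which costs are non-zero in each step, then the set of winning valuations is, up to a constant factor, a positive Boolean combination of monomial inequalities. This description is computable in doubly-exponential time for any number of variables, and every such combination occurs.

If costs are hidden, then the existence of a winning valuation and finite-state assume-guarantee synthesis are 2ExpTime-complete. However, the monomial structure is lost, already for one fixed formula with two variables and two cost functions. The best guarantee under assumption bound $n$ can be $\Theta(n^\theta)$ with irrational $\theta$, or $\Theta(n\log n/\log\log n)$, and it is undecidable whether it is $O(n)$.

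## 1 Introduction

A controller can often promise to be fast or frugal only if its environment is. Parametric LTL, due to Alur et al. [2], can state both halves of such a contract. A bounded guarantee uses the operator $\mathbf F_{\le x}$. A bounded assumption occurs negated and therefore uses $\mathbf G_{\le y}$. Kupferman et al. [14] introduced the alternating-color technique to eliminate such bounds. Zimmermann [19] let the variables bound accumulated cost, allowed several cost functions, and proved that deciding whether a game has a winning valuation remains 2ExpTime-complete.

This decision problem says little about the contract, since it is solved by setting all assumption bounds to zero. The optimization problems of [18, 19] concern formulas with only one of the two operators. For formulas with both, one would like to know the whole set of winning valuations. Exact descriptions face an obstacle: equating variables of the two kinds makes satisfiability undecidable [2].

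The closest earlier results on games are qualitative. Domination games [8], games with bound guess actions [7], and assume-guarantee synthesis for Prompt-LTL [10] decide whether every assumption bound can be answered by some guarantee bound. Growth rates have been determined in other models. Colcombet, Daviaud, and Zuleger [6] obtained computable rational exponents for max-plus automata, and Ajdarów and Kučera [1] determined polynomial termination complexity in VASS games. Comparison up to a constant factor is decidable for min-plus automata [5] and for max-plus automata [9].

Costs also raise a question that time does not. A synchronous controller with a partial view of the system knows how many steps have passed, so she can still alternate colors at the right moments [12]. She need not know how much has been spent. We show that this difference governs the shape of the trade-offs.

First, suppose that the controller sees which costs are non-zero. This includes all games of [19]. We compute in doubly-exponential time a positive Boolean combination of inequalities such as $(x_1+1)^2(x_2+1)\ge(y+1)^5$ that describes the winning valuations up to a constant factor. Conversely, every such combination is the exact winning set of a game (Theorem 2). The main tool is a finite parity game in which the players bargain over orders of magnitude.

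Second, we allow hidden costs. Deciding whether there is a winning valuation is 2ExpTime-complete. So is deciding whether a single finite-state controller answers every assumption bound by some guarantee bound (Theorem 3).

Third, hidden costs destroy the quantitative structure (Theorem 4). For one fixed formula and a controller who observes nothing, the optimal guarantee can grow like $n^{(67+3\sqrt5)/66}$ or like $n\log n/\log\log n$. No algorithm separates linear growth from growth $\Omega(n^{1+\varepsilon})$ for some $\varepsilon>0$. Unlike the undecidability result of [2], this one survives any constant-factor tolerance.

Section 2 contains the definitions, and Section 3 gives a two-player form of the alternating-color technique. Section 4 solves counter games up to constant factors. Sections 5 and 6 treat visible and hidden costs, respectively.

## 2 Parametric LTL with Costs and Imperfect Information

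We use the logic mult-cPLTL of [19]. A *cost-trace* is a sequence $w=w_0c_1w_1c_2w_2\cdots$ of sets $w_n$ of atomic propositions and vectors $c_n\in\mathbb N^d$. Step $n$ leads from position $n-1$ to position $n$. Let $\mathrm{cst}_i(n,n')=\sum_{n<k\le n'}(c_k)_i$. Formulas are given by
$$\varphi::=p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathbf X\varphi\mid\varphi\mathbf U\varphi\mid\varphi\mathbf R\varphi\mid\mathbf F_{\le_i x}\varphi\mid\mathbf G_{\le_i y}\varphi .$$

A *valuation* $\alpha$ maps variables to $\mathbb N$. The formula $\mathbf F_{\le_i x}\psi$ holds at $n$ if $\psi$ holds at some $n'\ge n$ with $\mathrm{cst}_i(n,n')\le\alpha(x)$. Dually, $\mathbf G_{\le_i y}\psi$ requires $\psi$ at all $n'\ge n$ with $\mathrm{cst}_i(n,n')\le\alpha(y)$. The other operators are as in LTL, and $|\varphi|$ is the number of subformulas.

No variable may bound operators of both kinds. Variables of eventualities are written $x$ and *belong to Player 0*. The others are written $y$ and *belong to Player 1*. Raising an $x$ or lowering a $y$ preserves satisfaction.

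An *arena* has finitely many states labeled by sets of propositions, an initial state, and finitely many transitions. Each transition carries an action, a cost vector in binary, and an observation. Every action is available in every state. In each round, Player 0 picks an action, Player 1 picks a transition with that action, and Player 0 receives its observation. A *strategy* for Player 0 maps sequences of observations to actions.

A *game* consists of an arena and a formula $\varphi$. A strategy wins with respect to $\alpha$ if the traces of all its plays satisfy $\varphi$ under $\alpha$. If such a strategy exists, then $\alpha$ is *winning*.

Costs are *visible* if the observation of a transition determines which coordinates of its cost are positive. The arenas of [19] are of this kind: they have *perfect information*, meaning that the observation is the transition itself. An arena is *blind* if it has only one observation.

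For a game with two variables $x$ and $y$, the *trade-off function* is
$$f(n)=\min\{k\mid (x\mapsto k,\ y\mapsto n)\text{ is winning}\}\in\mathbb N\cup\{\infty\}.$$

We use the following standard facts (see [11]).

- An LTL formula has a Büchi automaton of exponential size. A Büchi automaton with $n$ states has an equivalent deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities [16].
- Parity games are positionally determined, and those with $Z$ vertices can be solved in time $Z^{O(\log Z)}$ [4]. Finite games with $\omega$-regular winning conditions are determined with finite memory.
- Emptiness of alternating parity tree automata is decidable in exponential time, and a non-empty one accepts a regular tree [15].
- Solving LTL games is 2ExpTime-complete [17].

## 3 The Alternating-Color Technique for Two Players

We adapt the technique of [14, 19] so that each player has colors of their own. It is convenient to record only the changepoints, which we call marks.

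A *counter* of $\varphi$ is a pair $c=(z,i)$ such that the subscript $\le_i z$ occurs in $\varphi$. It belongs to the owner of $z$. A step is *$c$-costly* if its cost is positive in coordinate $i$. A *marking* of a trace assigns a set of counters to each step. A fresh proposition $r_c$ holds at position $n$ if step $n$ has a $c$-mark.

A marking is *$k$-bounded* for $c$ if every sequence of consecutive steps without a $c$-mark contains at most $k$ steps that are $c$-costly. It is *$k$-spaced* for $c$ if, whenever steps $n<n'$ have $c$-marks, more than $k$ of the steps $n+1,\dots,n'$ are $c$-costly. The *$k$-greedy* marking marks every $(k+1)$-th costly step, and it has both properties.

Let $\mathrm{rel}(\varphi)$ be obtained by replacing, in each parameterized operator, the condition $\mathrm{cst}_i(n,n')\le\alpha(z)$ by "at most one of the steps $n+1,\dots,n'$ has a $(z,i)$-mark". This is an LTL formula of size $O(|\varphi|)$. Indeed, with $N(\chi)=\chi\vee\mathbf X(\neg r_c\,\mathbf U\,(\neg r_c\wedge\chi))$, the new eventuality is $N(\psi\vee\mathbf XN(\psi))$, and the new always operator is its dual.

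From now on, $W\ge1$ is an upper bound on the entries of all cost vectors.

**Lemma 1.** *Consider a marked trace and a player $p$. Suppose that the marking is*

- *$n_c$-bounded for each counter $c=(z,i)$ of Player $p$, where $W(2n_c+1)\le\alpha(z)$, and*
- *$\alpha(z)$-spaced for each counter $(z,i)$ of the other player.*

*If $p=0$ and $\mathrm{rel}(\varphi)$ holds, then $\varphi$ holds under $\alpha$. If $p=1$ and $\mathrm{rel}(\varphi)$ fails, then $\varphi$ fails under $\alpha$.*

*Proof.* For a counter of Player $p$, an interval with at most one mark has at most $2n_c+1$ costly steps, so its cost is at most $\alpha(z)$. For the other counters, an interval of cost at most $\alpha(z)$ has at most one mark. Thus, for $p=0$, passing from $\mathrm{rel}(\varphi)$ to $\varphi$ enlarges the scopes of the eventualities and shrinks those of the always operators. For $p=1$ it does the opposite. Both claims follow by induction on $\varphi$. ∎

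## 4 Counter Games

A *counter arena* is a finite graph without dead ends. It has an initial vertex, and its vertex set $V$ is split between the players. It also has a non-empty set $C=C_0\uplus C_1$ of counters, where Player $p$ owns $C_p$. Counters start at zero. Each vertex increments some counters by one and afterwards resets some to zero. We write $\mathrm{val}_c(\pi)$ for the largest value that $c$ takes along a path $\pi$.

A *counter game* adds priorities $V\to\{1,\dots,k\}$. It is played with perfect information and with *capacities* $n_c\in\mathbb N$. The play ends as soon as a counter exceeds its capacity. Then Player 0 loses if she owns one of the overflowing counters, and Player 1 loses otherwise. If there is no overflow, Player 0 wins if and only if the largest priority seen infinitely often is even. For fixed capacities, this is a finite parity game on *configurations*, which consist of a vertex and the counter values.

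**Theorem 1.** *Consider a counter game with $m-1$ counters and $k$ priorities. One can compute a number $K$ and integer linear forms on $\mathbb R^C$ with the following property. For every $s\in\mathbb R_{\ge0}^C$, the signs of the forms at $s$ determine a player $p(s)$ who wins with capacities $\lfloor K2^{s_c}\rfloor$ for their own counters and $\lfloor 2^{s_c}/K\rfloor$ for the opponent's.*

*There are at most $(m^2+k)^{2^m}$ forms, with coefficients bounded by $2^{2^m}$ in absolute value. For rational $s$, the player $p(s)$ is the winner of an explicit parity game with $|V|\cdot(m^2+k)^{2^{O(m)}}$ vertices.*

We first ignore priorities and assume that resets are nested. A counter arena is *layered* if every counter and every vertex has a *level* in $\{1,\dots,m\}$, and a vertex of level $j$ resets exactly the counters of level greater than $j$. Fix such an arena. Let $u_j\in\{0,1\}^C$ be the indicator vector of the counters of level at most $j$.

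Vectors $\xi\in\mathbb R^C$ stand for logarithms of capacities. Let $H_{m+1}$ consist of the coordinate forms $\xi\mapsto\xi_c$. For $j=m,\dots,1$, perform a step of Fourier–Motzkin elimination along $u_j$:
$$H_j=H_{j+1}\cup\{h(u_j)\,h'-h'(u_j)\,h\mid h,h'\in H_{j+1}\}.$$
The *$j$-type* of $\xi$ is the list of signs of $h(\xi)$ for $h\in H_j$.

For $j\le m$, take $0$ and the negative roots of those functions $b\mapsto h(\xi+bu_j)$, $h\in H_{j+1}$, that are not constant. They split $(-\infty,0]$ into single points and open intervals. These are the *$j$-regions* of $\xi$, numbered $0,1,\dots$ from left to right. The last one is $\{0\}$, and there are at most $T=2|H_1|+2$ of them.

**Lemma 2.** *The $j$-type of $\xi$ determines the number of its $j$-regions. Together with the index of the region containing $b$, it determines the $(j+1)$-type of $\xi+bu_j$.*

*Proof.* Let $h\in H_{j+1}$. If $h(u_j)=0$, then $h(\xi+bu_j)=h(\xi)$. Otherwise the root is $-h(\xi)/h(u_j)$, and the difference of two such roots is
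$$\frac{h(u_j)h'(\xi)-h'(u_j)h(\xi)}{h(u_j)h'(u_j)}.$$
So the $j$-type fixes the order of the roots and $0$, and hence the position of every region relative to every root. ∎

Now fix $a\in\mathbb R^C$. A *ledger* is a sequence of entries $(i_1,\ell_1),\dots,(i_m,\ell_m)$. Here $\ell_j$ is a player, called the *leader*, and $i_j$ is the index of a $j$-region of the vectors in $X_j$, where
$$X_1=\{a\},\qquad X_{j+1}=\{\xi+bu_j\mid \xi\in X_j,\ b\text{ in the $j$-region of $\xi$ with index }i_j\}.$$
This is well defined because, by Lemma 2, all vectors in $X_j$ have the same $j$-type. A counter $c$ is *affordable* if $\xi_c\ge0$ for one, equivalently every, $\xi\in X_{m+1}$. To *clear* an entry is to set it to $(0,0)$.

Informally, entry $j$ says that the counters of level at most $j$ may use a fraction $2^b$ of their allowance before the next vertex of level at most $j$. A player who needs more must raise $b$ and give up the lead.

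The *concession game* for $a$ is played on pairs of a vertex $v$ and a ledger. It starts at the initial vertex with all entries cleared. A round proceeds as follows.

1. Player 0 may concede. If she declines, Player 1 may. A *concession* of level $j$ is possible if $i_j$ is not the last index. It increases $i_j$ by one, makes the opponent the leader $\ell_j$, clears entries $j+1,\dots,m$, and ends the round.
2. If both decline and $v$ increments an unaffordable counter, the play ends. Player 0 loses if she owns such a counter, and Player 1 loses otherwise.
3. Otherwise $v$ is *paid*. Let $j$ be its level. The round is a *payment* of level $j$ and has color $(-j,i_j,\ell_j)$. Entries $j,\dots,m$ are cleared, and the owner of $v$ picks a successor.

Concessions increase $(i_1,\dots,i_m)$ lexicographically, so an infinite play has infinitely many payments. Its winner is the last component of the lexicographically greatest color seen infinitely often. This is a finite parity game, and by Lemma 2 it depends only on the $1$-type of $a$.

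**Lemma 3.** *Let $K_0=2|C|(5T|V|)^m$, and let Player $p$ win the concession game for $a$. Then Player $p$ has a strategy in the layered arena such that every finite play $\pi$ consistent with it satisfies the following implication:*
$$\mathrm{val}_c(\pi)\le\frac{2^{a_c}}{2|C|}\ \text{ for all }c\in C_{1-p}\quad\Longrightarrow\quad \mathrm{val}_c(\pi)\le K_02^{a_c}\ \text{ for all }c\in C_p .$$

*Proof.* Let $q=1-p$, and let $\sigma$ be a positional winning strategy. Player $p$ simulates a play of the concession game that is consistent with $\sigma$ and whose paid vertices form the real play.

Cut the sequence of rounds after every round of level less than $j$, and call the pieces *$j$-epochs*. The whole sequence is one $1$-epoch, and each $(m+1)$-epoch is a single round. All rounds of a $j$-epoch begin with the same first $j-1$ entries, and hence with the same $X_j$. Its first round begins with entries $j,\dots,m$ cleared. No counter of level at most $j$ is reset before its last round. Since concessions increase the indices lexicographically, we also have:

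$(*)$ A sequence of consecutive rounds with no payment of level less than $j$, except possibly in its last round, meets at most $T^{j-1}$ of the $j$-epochs.

We identify a sequence of rounds with the path it pays. Let $\#_c(\pi)$ be the number of increments of $c$ on $\pi$. Define the *load* of Player $r$ by
$$\mathrm{ld}^j_r(\pi,\xi)=\sum_{c\in C_r\text{ of level}\le j}2^{-\xi_c}\,\#_c(\pi).$$
For $j\le m$, it satisfies
$$\mathrm{ld}^j_r(\pi,\xi+bu_j)=2^{-b}\,\mathrm{ld}^j_r(\pi,\xi).\tag{1}$$

Let $v$ be the current vertex, and let $\pi_j$ be the path paid since the last round of level less than $j$, or since the start. Level $j\le m$ is *ripe* if $i_j$ is not the last index and
$$\mathrm{ld}^j_q(\pi_{j+1}v,\xi)\ge\tfrac12\quad\text{for every }\xi\in X_{j+1}.$$

Player $p$ proceeds as follows. If $\sigma$ concedes in the current position, this concession is played. Otherwise, if some level is ripe, she lets Player $q$ concede at that level. Otherwise both decline, and the successor is taken from $\sigma$ or from the opponent's real move. The last case is reached after finitely many rounds. Should the concession game end, she continues arbitrarily.

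Consider the simulation along a finite play that satisfies the premise of the lemma. Every $\xi\in X_j$ agrees with $a$ on the counters of level $j$. Hence:

$(**)$ For $\xi\in X_j$, each level-$j$ counter of Player $q$ contributes at most $1/(2|C|)$ to the load of the $j$-epoch, and likewise to the load of $\pi_jv$.

**Claim A.** *Whenever both players decline, there is for each $j\le m+1$ some $\xi\in X_j$ with $\mathrm{ld}^j_q(\pi_jv,\xi)<1$.*

We prove by induction the strict bound $\frac12+\frac{N_j}{2|C|}$, where $N_j$ is the number of counters of level at most $j$. For $j=1$ it follows from $(**)$. For the step, if $i_j$ is the last index, then $X_{j+1}=X_j$ and we keep $\xi$, noting that $\pi_{j+1}$ is a suffix of $\pi_j$. Otherwise, as level $j$ is not ripe, some $\xi\in X_{j+1}$ has $\mathrm{ld}^j_q(\pi_{j+1}v,\xi)<\frac12$. In both cases $(**)$ accounts for the counters of level $j+1$. This proves the claim.

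For $j=m+1$, Claim A shows that $v$ increments no unaffordable counter of Player $q$. As $\sigma$ is winning, it increments none of Player $p$ either. So the simulation does not end.

**Claim B.** *Let $K_j=|C|(5T|V|)^{m+1-j}$ for $1\le j\le m+1$. Every $j$-epoch $E$, finished or not, satisfies*
$$\mathrm{ld}^j_p(E,\xi)\le K_j\bigl(1+\mathrm{ld}^j_q(E,\xi)\bigr)\quad\text{for every }\xi\in X_j .$$

For $j=m+1$, at most one vertex is paid, and it increments only affordable counters. So the load is at most $|C|$.

Let $j\le m$ and fix $\xi\in X_j$. Let $\gamma(i)$ be the infimum of $2^b$ over the $j$-region of $\xi$ with index $i$. Then $\gamma$ is non-decreasing, $\gamma(0)=0$, and $\gamma\le1$.

Cut $E$ after every payment of level $j$, and call the pieces *batches*. All batches except possibly the last are *closed*, meaning that they end with such a payment. Within a batch, $i_j$ starts at $0$ and changes only by concessions of level $j$. So a batch consists of at most $T$ of the $(j+1)$-epochs. Let $(i(B),\ell(B))$ be entry $j$ at the beginning of the last round of batch $B$.

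Let $E'$ be a $(j+1)$-epoch in $B$, with index $i\le i(B)$. For every $b$ in region $i$, the induction hypothesis applies to $\xi+bu_j$. With (1) and $(**)$, it gives
$$\mathrm{ld}^j_p(E',\xi)\le K_{j+1}\bigl(2\cdot2^b+\mathrm{ld}^j_q(E',\xi)\bigr).$$
Taking the infimum over $b$ and summing over all $E'$ in $E$ yields
$$\mathrm{ld}^j_p(E,\xi)\le K_{j+1}\Bigl(\mathrm{ld}^j_q(E,\xi)+2T\sum_B\gamma(i(B))\Bigr).\tag{2}$$

Next, every closed batch with $\ell(B)=p$ satisfies
$$\gamma(i(B))\le2\,\mathrm{ld}^j_q(B,\xi).\tag{3}$$
This is trivial if $i(B)=0$. Otherwise the last concession of level $j$ in $B$ was made by Player $q$, so level $j$ was ripe at that time. By (1), we then had $\mathrm{ld}^j_q(\pi_{j+1}v,\xi)\ge2^b/2$ for all $b$ in region $i(B)-1$. The supremum of these values $2^b$ is $\gamma(i(B))$. Since $B$ is closed, all of $\pi_{j+1}v$ is paid in $B$, which proves (3).

All batches of $E$ start with the same ledger, so we may view the closed ones as the edges of a walk on $V$. Decompose this walk into cycles of at most $|V|$ batches each and fewer than $|V|$ remaining batches. Each cycle is a reachable cycle of the concession game that is consistent with $\sigma$. Its greatest color is $(-j,i(B),\ell(B))$ for a batch $B$ with maximal $i(B)$ on the cycle. As $\sigma$ is winning, $\ell(B)=p$. Charging each cycle to this batch and using (3), we get
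$$\sum_B\gamma(i(B))\le|V|+2|V|\,\mathrm{ld}^j_q(E,\xi).$$
Together with (2), this proves Claim B.

Finally, let $c\in C_p$ have level $j$, and let $E$ be a $j$-epoch containing a payment. Claim A, applied at the last payment of $E$, provides $\xi\in X_j$ with $\mathrm{ld}^j_q(E,\xi)<1$. Since $\xi_c=a_c$, Claim B gives $\#_c(E)\le2K_j2^{a_c}$. By $(*)$, the increments of $c$ between two resets lie in at most $T^{j-1}$ such epochs. Hence $\mathrm{val}_c\le2T^{j-1}K_j2^{a_c}\le K_02^{a_c}$. ∎

Two standard devices complete the argument. A latest appearance record makes the resets nested (cf. [8]). Priorities become geometrically separated budgets, as in the reduction from parity to mean-payoff games [13].

*Proof of Theorem 1.* We build a layered arena with vertices $(v,\mu)$, where the bijection $\mu\colon C\to\{2,\dots,m\}$ assigns *slots* to the counters. On leaving $(v,\mu)$, the counters reset by $v$ move to the highest slots in a fixed order, and the others keep their relative order. Plays of the two arenas correspond bijectively. The level of $(v,\mu)$ is one less than the lowest slot of a counter reset by $v$, or $m$ if there is none.

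The new counters are of two kinds.

- The counter $(c,j)$ has level $j$ and the same owner as $c$. It is incremented when $c$ is incremented while in slot $j$.
- The counter $d_i$ has level $1$ and counts priority $i$. It belongs to the player for whom $i$ is bad.

We claim that
$$\mathrm{val}_{(c,j)}\le\mathrm{val}_c\le\sum_{j'}\mathrm{val}_{(c,j')}.\tag{4}$$
Between two resets of $(c,j)$, the occupant of slot $j$ neither changes nor is reset, which gives the first inequality. Between two resets of $c$, its slot never increases, and $c$ leaves slot $j'$ whenever $(c,j')$ is reset. This gives the second.

Put $a_{(c,j)}=s_c$ and $a_{d_i}=(k+1-i)t$. For $h\in H_1$, we have $h(a)=\hat h(s)+\eta_ht$ for an integer form $\hat h$ and an integer $\eta_h$. For all large $t$, the $1$-type of $a$ is therefore the same, and it depends only on the signs of the $\hat h(s)$. Let $p=p(s)$ be the winner of the concession game for this type. Let $K=mK_0$, with $K_0$ taken from Lemma 3 for the layered arena.

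Suppose that the opponent $q$ wins the counter game with the stated capacities, by a strategy $\tau$ that is positional on the configurations. Let $Q$ be their number. Choose $t$ so large that the type has stabilized and $M=2^t\ge3kQK_0^2$. Play $\tau$ against the strategy from Lemma 3. We show by induction that every prefix satisfies the premise, and hence the conclusion, of that lemma.

Assume this for $\pi$, and consider the next prefix $\pi v$. By (4), every $c\in C_p$ satisfies $\mathrm{val}_c(\pi v)\le(m-1)K_02^{s_c}+1\le K2^{s_c}$, so it does not overflow. Since $\tau$ wins, no counter of Player $q$ overflows either. By (4), the premise holds for his counters $(c,j)$.

Let priority $i$ be bad for Player $q$. An infix of $\pi v$ that has no larger priority good for him contains $i$ at most $Q$ times, since otherwise $\tau$ would allow a losing cycle. The larger good priorities are counted by counters of Player $p$. Hence
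$$\mathrm{val}_{d_i}(\pi v)\le Q\bigl(1+k(K_0M^{k-i}+1)\bigr)\le3kQK_0M^{k-i}\le M^{k+1-i}/K_0 .$$
This completes the induction. But then all $d_i$ stay bounded along an infinite play, which is impossible. By determinacy, Player $p$ wins.

For the size bounds, note that $|H_j|+1\le(|H_{j+1}|+1)^2$ and $|H_{m+1}|<m^2+k$. A bound $\beta$ on the $\ell_1$-norms in $H_{j+1}$ gives the bound $2\beta^2$ for $H_j$. There are at most $(2T)^m$ ledgers, and for rational $s$ they can be listed by choosing one rational point in each region. ∎

## 5 Visible Costs

A *monomial condition* is a positive Boolean combination of inequalities
$$\prod_x(\alpha(x)+1)^{p_x}\ \ge\ \prod_y(\alpha(y)+1)^{q_y}\qquad(p_x,q_y\in\mathbb N).$$
We allow the constants true and false. For an integer $K\ge1$, let $\alpha^{+K}$ map each $x$ to $K(\alpha(x)+1)$ and each $y$ to $\lfloor\alpha(y)/K\rfloor$. Define $\alpha^{-K}$ in the same way, with the two kinds of variables exchanged.

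**Theorem 2.** *Given a game with visible costs, one can compute in doubly-exponential time a number $K$ and a monomial condition $\Phi$ such that, for all valuations $\alpha$:*

1. *if $\alpha$ satisfies $\Phi$, then $\alpha^{+K}$ is winning;*
2. *if $\alpha$ violates $\Phi$, then $\alpha^{-K}$ is not winning.*

*Conversely, every monomial condition defines exactly the winning valuations of some game with perfect information.*

*Proof.* We may assume that $\varphi$ contains a variable. Consider infinite sequences of triples, each consisting of an action, an observation, and a set of marks. A Büchi automaton of exponential size can guess a play with these actions and observations and check that its marked trace violates $\mathrm{rel}(\varphi)$. Let $D$ be a deterministic parity automaton for the complement.

We define a counter game over the counters of $\varphi$. In each round, Player 0 picks an action and Player 1 an observation. Then both choose the marks for their own counters, and $D$ is updated. The vertex that completes the round has the priority given by $D$. It resets the marked counters and increments every unmarked counter $c$ for which the observation shows a $c$-costly step. All other vertices have the least priority and leave the counters unchanged.

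Suppose that Player $p$ wins this game with capacities $n_c$. Let the opponent's marks be $n_c$-greedy. They can be computed from the observations, because costs are visible. The opponent then never overflows. Hence the marks of Player $p$ are $n_c$-bounded, and Player $p$ wins the parity condition.

For $p=0$, this gives a strategy in the arena all of whose marked plays satisfy $\mathrm{rel}(\varphi)$. For $p=1$, it gives, against every strategy of Player 0, a marked play that violates $\mathrm{rel}(\varphi)$. Now let $\alpha'$ satisfy
$$\alpha'(z)\ge W(2n_{(z,i)}+1)\ \text{ for }(z,i)\in C_p,\qquad \alpha'(z)\le n_{(z,i)}\ \text{ for }(z,i)\in C_{1-p}.\tag{5}$$
By Lemma 1, $\alpha'$ is winning if $p=0$ and not winning if $p=1$.

Apply Theorem 1, call its constant $K'$, and identify $s_{(z,i)}$ with a coordinate $s_z$. The set $P=\{s\ge0\mid p(s)=0\}$ is a union of sign classes. For each non-empty class in $P$, take its closure and add the cone of all vectors with $s_x\ge0$ and $s_y\le0$ for all $x,y$. The result is a rational polyhedral cone. Its defining inequalities $\sum_z\eta_zs_z\ge0$ have $\eta_x\ge0\ge\eta_y$, so they become monomial inequalities under $s_z=\log_2(\alpha(z)+1)$. Let $\Phi$ describe the union of these cones, and let $K=5WK'$.

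If $\alpha$ satisfies $\Phi$, then some $s'\in P$ has $s'_x\le s_x+1$ and $s'_y\ge s_y-1$ for all $x,y$. The capacities that Theorem 1 assigns to $s'$ satisfy (5) for $\alpha'=\alpha^{+K}$. If $\alpha$ violates $\Phi$, then $p(s)=1$, and the capacities for $s$ satisfy (5) for $\alpha'=\alpha^{-K}$.

For the running time, the counter game has doubly-exponential size, exponentially many priorities, and at most $|\varphi|$ counters. So there are doubly-exponentially many forms in at most $|\varphi|$ variables, and thus doubly-exponentially many sign classes. Linear programming lists them with rational sample points, adding one form at a time. Each class requires solving a parity game of doubly-exponential size $Z$, and $Z^{O(\log Z)}$ is doubly-exponential. The cones are obtained by Fourier–Motzkin elimination of at most $|\varphi|$ variables, within the same bound.

For the converse, consider one inequality $\prod_{i=1}^{p}(\alpha(x_i)+1)\ge\prod_{j=1}^{q}(\alpha(y_j)+1)$, where variables may repeat. In each round, Player 0 names a digit in $\{1,\dots,p+1\}$. Player 1 either names a digit in $\{1,\dots,q\}$, or discards her digit and moves at no cost to a sink labeled *stop*. Each digit of each player has its own cost function, which counts its occurrences. States are labeled with the digits just played.

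The guarantee forbids her digit $p+1$ and requires, for each $i\le p$,
$$\mathbf G\,\mathbf F_{\le_i x_i}\mathbf X(\mathit{stop}\vee\text{her digit exceeds }i).$$
The assumption requires the same of his digits, with bounds $y_j$. The winning condition says that the assumption implies the guarantee.

Call a digit sequence valid if each digit $i$ occurs at most $n_i$ times in every infix without a larger digit. Validity is preserved under prefixes. By induction on the number of digits, the longest valid sequence has length $\prod_i(n_i+1)-1$. The assumption holds exactly if Player 1 plays a valid sequence and then stops. So Player 0 wins exactly if the inequality holds. Disjunctions and conjunctions are realized by an initial choice of Player 0 and Player 1, respectively. ∎

The time bound cannot be improved by an exponential, since for a formula without variables $\Phi$ decides an LTL game. The following special case serves as the point of comparison for the next section.

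**Corollary 1.** *With visible costs, a trade-off function is bounded, eventually infinite, or $\Theta(n^\theta)$ for a positive rational $\theta$. The case and $\theta$ can be determined in doubly-exponential time.*

*Proof.* For $x,y\ge1$, every inequality has the form $\log(x+1)\ge\theta\log(y+1)$ with $\theta\in\mathbb Q_{\ge0}\cup\{\infty\}$. Hence so does $\Phi$. If $\theta=0$, take $x=1$ to get $f\le2K$. If $\theta=\infty$, take $y=1$ to get $f(2K)=\infty$.

Otherwise, the pair $y=Kn$, $x=\lceil(y+1)^\theta\rceil$ satisfies $\Phi$, so $f(n)\le K(x+1)$. For large $n$, the pair $y=\lfloor n/K\rfloor-1$, $x=\lceil(y+1)^\theta\rceil-2$ violates $\Phi$, so $f(n)>\lfloor x/K\rfloor$. ∎

## 6 Hidden Costs

We now drop the assumption that costs are visible. Two basic decision problems keep the complexity of LTL games.

**Theorem 3.** *The following problems are 2ExpTime-complete for arbitrary games.*

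1. *Is there a finite-state strategy $\sigma$ such that every valuation of Player 1's variables extends to a valuation with respect to which $\sigma$ wins?*
2. *Is there a winning valuation?*

Player 0 can no longer place her marks. We let Player 1 place them, subject to the permission of a fully informed ally of Player 0. This lets us avoid determinizing the automaton for $\mathrm{rel}(\varphi)$, which would cost a third exponential. Bounds are extracted from finite memory, as in [8, 14].

*Proof.* Hardness is inherited from LTL games. For the first problem, let $\mathfrak B$ be a complete Büchi automaton for $\neg\mathrm{rel}(\varphi)$. Given a strategy $\sigma$, we define a game of perfect information between Ally and Player 1. It maintains a set $Z\subseteq C_0$ of permissions, initially empty. A round proceeds as follows.

1. Player 1 picks a transition with the action prescribed by $\sigma$.
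2. Ally may add counters to $Z$.
3. Player 1 picks a set of marks contained in $C_1\cup Z$, and the marked counters leave $Z$. He also extends a run of $\mathfrak B$ on the marked trace.

Player 1 is *fair* if each $c\in C_1$ with infinitely many costly steps is marked infinitely often. Ally is *fair* if each $c\in C_0$ with infinitely many costly steps is in $Z$ infinitely often. Ally wins if Player 1 is unfair, or if she is fair and the run is rejecting.

Let $\sigma$ be finite-state, so that this game is finite. We claim that Ally wins if and only if $\sigma$ is as required.

Suppose that Ally wins, with finite memory, and fix the values $\alpha(y)$. Let Player 1 mark each counter $(y,i)$ in the $\alpha(y)$-greedy way, which is fair. Let $b$ be the size of the product of the game, Ally's memory, and the counters for these greedy marks. This product has no reachable cycle with a $c$-costly step along which $c\in C_0$ stays outside $Z$. So Ally always grants permission for $c$ within $b+1$ costly steps.

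Take any play of $\sigma$, and mark it as above for $C_1$ and $b$-greedily for $C_0$. Player 1 can produce this marked play together with any run of $\mathfrak B$ on it, because all permissions arrive in time. Hence no such run accepts, and $\mathrm{rel}(\varphi)$ holds. By Lemma 1, $\sigma$ wins with $\alpha(x)=W(2b+1)$ for all $x$.

Suppose instead that Player 1 wins, with finite memory. He is fair in all resulting plays. By the same cycle argument, his marks for $C_1$ are $b$-bounded, for some $b$ independent of Ally's behavior. Given $n$, let Ally grant permission for $c$ once more than $n$ costly steps have passed since the last $c$-mark, or since the start. She is fair, so the run accepts, and the marks for $C_0$ are $n$-spaced. By Lemma 1, $\sigma$ does not win with $\alpha(y)=W(2b+1)$ and $\alpha(x)=n$ for all $x,y$. As $n$ was arbitrary, the claim follows.

Now view $\sigma$ as a tree that branches over observations. The game above is the acceptance game of an alternating tree automaton of exponential size. Its winning condition is a Boolean combination of $O(|\varphi|)$ Büchi conditions, so a latest appearance record turns it into a parity automaton that is still of exponential size. A suitable finite-state strategy exists if and only if this automaton accepts a regular tree, that is, if and only if it is non-empty. This is decidable in doubly-exponential time.

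For the second problem, we may set every $y$ to zero. Record in a proposition $\kappa_i$ whether the last step had positive cost in coordinate $i$, without changing the observations. Then $\mathbf G_{\le_i y}\psi$ becomes $\psi\wedge\mathbf X(\kappa_i\mathbf R(\kappa_i\vee\psi))$. For a fixed valuation, the winning strategies form a regular tree language, so finite-state strategies suffice. We have thus obtained an instance of the first problem. ∎

In contrast, Corollary 1 fails in every respect. Let
$$\varphi_0=\mathbf{GF}(\mathit{end}\vee\mathit{stop})\wedge\bigl(\mathbf G_{\le_1 y}\neg\mathit{stop}\ \vee\ \mathbf F_{\le_2 x}(\mathit{stop}\wedge\mathit{ok})\bigr).$$

**Theorem 4.** *Consider games with winning condition $\varphi_0$ in blind arenas with costs in $\{0,1\}^2$.*

1. *There is such a game with $f(n)=\Theta(n\log n/\log\log n)$.*
2. *There is such a game with $f(n)=\Theta(n^\theta)$ for $\theta=(67+3\sqrt5)/66$.*
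3. *From a two-counter machine one can compute such a game with the following property. If the machine does not halt, then $f(n)\le16n$ for all $n\ge1$. If it halts, then $f(n)=\Omega(n^{1+\varepsilon})$ for some $\varepsilon>0$. In particular, it is undecidable whether $f(n)=O(n)$.*

The reason is that Player 1 can choose in secret which quantities are charged. Player 0 must therefore keep many ratios small at once.

A *test system* consists of a regular language $L\subseteq\Sigma^+$, a regular set of *tests* $(w,I,J)$, and a regular set of *demands* $(w,J)$. Here $I$ and $J\neq\emptyset$ are sets of positions of $w$, written on additional tracks. A word $w\in L$ is *$(n,\rho)$-good* if all its tests satisfy $|I|\le\rho\cdot\min(|J|,n)$ and all its demands satisfy $|J|>n$.

**Lemma 4.** *From a test system one can construct a game as in Theorem 4 such that, for all $n\ge1$:*

1. *if there is an $(n,\rho)$-good word, then $f(n)\le\rho n$;*
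2. *if $f(n)$ is finite, then there is an $(n,2f(n)/n)$-good word.*

*Proof.* The actions are the letters of $\Sigma$ and a separator $\dashv$. At each separator, the arena checks whether the preceding word is in $L$. If it is not, the play moves to an unlabeled sink. Otherwise it passes through a state labeled *end*, unless it enters one of the sinks below.

At the start of a word, Player 1 may begin an *inspection*, in which he guesses the additional tracks letter by letter. If his guess is not a test or demand of the announced kind, the play moves to a sink labeled *end* and so satisfies $\varphi_0$. There are three kinds of inspection.

- **(a)** A test in which positions of $J$ cost one in coordinate 1 and positions of $I$ cost one in coordinate 2. Afterwards he continues or enters a sink labeled *stop* and *ok*.
- **(b)** A test in which only $I$ is charged. It must be the first inspection, and it is followed by the sink labeled *stop* and *ok*.
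- **(c)** A demand in which $J$ is charged in coordinate 1. It is followed by a sink labeled only *stop*.

All other costs are zero.

If $w$ is $(n,\rho)$-good, Player 0 plays $(w\dashv)^\omega$. A play that reaches *stop* with cost at most $n$ in coordinate 1 does not use (c), and it has cost at most $\rho n$ in coordinate 2. This proves the first claim.

Conversely, let Player 0 win with $x=f(n)$ and $y=n$. The play without inspections shows that she plays $w_1\dashv w_2\dashv\cdots$ with all $w_i\in L$. Because of (c), all demands are met. Because of (b), all tests have $|I|\le x$.

Suppose that every $w_i$ has a test with $|I|>(2x/n)\min(|J|,n)$. Since $|I|\le x$, this forces $|J|<n/2$. Player 1 inspects these tests by (a) and stops as soon as the cost in coordinate 1 exceeds $n/2$. This cost is then at most $n$, while the cost in coordinate 2 exceeds $x$. This contradicts the assumption that Player 0 wins. ∎

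*Proof of Theorem 4.* We write a test as $|I|\preceq|J|$, and use $\approx$ for a pair of tests in both directions. By Lemma 4, it suffices to determine, up to a constant factor, the values of $\rho$ for which $(n,\rho)$-good words exist.

**1.** Words have the form $a^{n_1}\#\cdots a^{n_k}\#$ with all $n_i\ge1$ and $n_1=1$. The tests are $n_{i+1}\preceq n_i$ and $k\preceq n_1$. The demand is on the last block.

A good word has $k\le\rho$ and $n<n_k\le\rho^{k-1}$, so $\rho^\rho>n$. Conversely, let $\rho\ge2$ be an integer with $\rho^{\rho-1}>n$. The block lengths $1,\rho,\rho^2,\dots$, up to the first one that exceeds $n$, form a good word. So the threshold is $\Theta(\log n/\log\log n)$.

**2.** A *box* is a finite tree all of whose leaves have the same depth, here two or three. Its *volume* is its number of leaves. Its *degrees* are the numbers of children of its inner nodes. Written with brackets, boxes form a regular language, and the sets of positions that represent a volume or a degree can be recognized by a finite automaton.

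Words have the form $A\,B_0\,R_1B_1\cdots R_kB_k\,B_{k+1}$ with $k\ge1$. The $R_i$ have depth two and the other boxes have depth three. The boxes $B_0$ and $B_{k+1}$ have volume one. The demand is on the volume of $A$. The tests are, for $1\le i\le k$:

- the volume of $B_i$ $\preceq$ the volume of $R_i$;
- the root degree of $R_i$ $\preceq$ each degree of $B_{i-1}$;
- each other degree of $R_i$ $\preceq$ each degree of $B_{i+1}$;
- each degree of $A$ $\preceq$ each degree of $B_1$.

Let $\lambda=(3-\sqrt5)/2$, so that $\lambda^2+1=3\lambda$.

Consider an $(n,\rho)$-good word. The test involving $B_0$ shows that $t=\log_2\rho\ge0$. Let $e_i$ be the binary logarithm of the least degree of $B_i$. The first three tests give
$$3e_i\le e_{i-1}+e_{i+1}+3t,\qquad e_0=e_{k+1}=0 .$$
The sequence $3t(1-\lambda^i)$ satisfies this recurrence with equality. So the differences $\delta_i=e_i-3t(1-\lambda^i)$ satisfy $3\delta_i\le\delta_{i-1}+\delta_{i+1}$ and $\delta_0,\delta_{k+1}\le0$. Their maximum cannot be positive, and hence $e_1\le3t(1-\lambda)$. The last test and the demand yield
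$$n<2^{3(t+e_1)}\le\rho^{12-9\lambda}.$$

Conversely, define $t$ by $2^{(12-9\lambda)t}=n$, and choose $k\ge1$ with $3t\lambda^k\le1$. Put $e_i=3t(1-\lambda^i-\lambda^{k+1-i})$. This sequence satisfies the recurrence with equality. Moreover, $-1\le e_i\le3t$ for all $i$, both $e_0$ and $e_{k+1}$ are at most $0$, and $t+e_1\ge\frac13\log_2n-1$. Choose the degrees as follows:

- all degrees of $B_i$ are $\lceil2^{e_i}\rceil$;
- $R_i$ has root degree $\lceil2^{t+e_{i-1}}\rceil$ and other degrees $\lceil2^{t+e_{i+1}}\rceil$;
- all degrees of $A$ are $\lfloor n^{1/3}\rfloor+1$.

The demand is met. Each rounding costs a factor of at most two, so all tests have $|I|\le8\cdot2^t|J|$. They also have $|J|\le4\cdot2^{8t}\le4n$, because $8<12-9\lambda$. Thus the word is $(n,32\cdot2^t)$-good.

Hence $f(n)=\Theta(n^\theta)$ with $\theta=1+1/(12-9\lambda)=(67+3\sqrt5)/66$.

**3.** We simulate the machine with limited precision, an idea familiar from perturbed hybrid systems [3]. The machine is deterministic and starts with both counters at zero. An instruction either increments a counter, or branches on whether it is zero and decrements it if not. Add a third counter that counts the steps. A counter value $c$ is represented by a box of depth two with volume about $n^{2^{-c}}$.

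A word is a finite sequence of configurations, each consisting of a control state and three boxes, with the chosen branches recorded in between. It follows the control flow from the initial state. The halting state has no successor.

In each box $B$, we test that the root degree is $\approx$ each other degree. We also test $\mathrm{vol}(B)\preceq\mathrm{vol}(B)$, which enforces $\mathrm{vol}(B)\le\rho n$. For consecutive boxes $B,B'$ of the same counter, we test:

- $\mathrm{vol}(B')\approx\mathrm{vol}(B)$ if the counter is unchanged;
- $\mathrm{vol}(B')\approx$ the root degree of $B$ if it is incremented;
- the root degree of $B'$ $\approx\mathrm{vol}(B)$ if it is decremented.

There are demands on the volumes of the initial boxes and of every box on which a zero branch is taken. A final test says that the last box of the step counter has volume $\preceq1$.

Suppose that the machine does not halt. Represent the value $c$ by the box all of whose degrees are $\lfloor n^{2^{-c-1}}\rfloor+1$. Its volume lies in $(n^{2^{-c}},4n^{2^{-c}}]$. Follow the computation for $h$ steps, where $n^{2^{-h}}\le2$. The demands are met, and the final test has $|I|\le8$. All other tests have $|I|\le4|J|$ and $|J|\le4n$. So the word is $(n,16)$-good.

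Suppose that the machine halts after $h$ steps, and let $\varepsilon=2^{-2h-5}$. Assume that there is an $(n,n^\varepsilon)$-good word for some $n\ge2$. For a box, let $e=\log_n\mathrm{vol}$, so that $e\le1+\varepsilon$. The base-$n$ logarithm of its root degree differs from $e/2$ by at most $\varepsilon/2$.

As long as the word follows the true computation, let $E_j$ be the largest error $|e-2^{-c}|$ after $j$ steps, where $c$ is the true counter value. Then $E_0\le\varepsilon$ and $E_{j+1}\le2E_j+3\varepsilon$. Therefore
$$E_j\le2^{j+2}\varepsilon\le2^{-h-3}.$$
A wrong zero branch would need $1<e\le\frac12+E_j$. A decrement of zero would produce a box with $e\ge2-2E_j-3\varepsilon>1+\varepsilon$. Both are impossible, so the word follows the true computation and has at most $h$ steps.

The last box of the step counter then has $e\ge2^{-h}-2^{-h-3}>\varepsilon$, which violates the final test. So no such word exists, and Lemma 4 gives $f(n)>n^{1+\varepsilon}/2$ for all $n\ge2$. ∎

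## 7 Conclusion

With visible costs, the sets of winning valuations are the monomial ones, up to a constant factor, and they can be computed in doubly-exponential time. With hidden costs, the existence of a winning valuation and finite-state assume-guarantee synthesis are still 2ExpTime-complete. However, optimal trade-offs need not be powers, their exponents need not be rational, and linearity is undecidable.

Several questions remain. For model checking, Theorem 2 gives only doubly-exponential time, and we do not know whether polynomial space suffices to find the exponent. Theorem 4 hides the costs of both the assumption and the guarantee, so the cases where only one of them is hidden are open. Finally, we do not know whether $\log f(n)/\log n$ always converges under hidden costs, nor whether the limit can be approximated when it exists.
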